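\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\bb}{\mathfrak{b}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dil}{dil}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Optimal sketches of ordered moments are differential equations}
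\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the form of the best sketch of the ordered moments (the signature) of a turnstile stream. Every one-pass algorithm that answers a question about the moments up to a fixed order $M$ can be replaced by a random polynomial differential equation driven by the stream. The memory is the same up to a constant factor, and the price is an inverse polynomial perturbation of the input. Two sharp results follow. Every such algorithm becomes mergeable if its number of memory words is raised to the power $M$, and no smaller power suffices. For $0<p<2$, estimating the $\ell_p$ norm of the $M$-th ordered moment over $n$ letters takes $(\log n)^{M+o(1)}$ bits.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The memory problem}
Let $A$ be an alphabet of $n\ge2$ letters and let $\sigma$ be a stream of events $(\lambda_i,a_i)\in\R\times A$. Lyons and Oberhauser \cite{LO} proposed to describe $\sigma$ by its \emph{ordered moments}. These are the coefficients of the non-commutative product
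\[
\Phi(\sigma)=\exp(\lambda_1a_1)\exp(\lambda_2a_2)\cdots
\]
on words of length at most $M$, and they form the truncated signature of the path traced by $\sigma$. There are about $n^M$ of them, and \cite{LO} recovers the large ones from a small random summary.

This raises a general question. Given any quantity that depends on $\Phi(\sigma)$, which summary yields it with the least memory? We answer it for fixed $M$ and for \emph{turnstile streams}, in which the increments $\lambda_i$ have either sign.

\subsection{Examples}
In an order book, letters are assets and increments are purchases and sales; the second ordered moment records which assets lead and which lag. One may ask for one coordinate of $\Phi(\sigma)$, for its largest coordinates, for a norm, or for the label given by a trained classifier. An algorithm for such a task may hash, sample, branch on what it has seen, and respond differently to two streams with the same moments. A lower bound has to cover all these possibilities.

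\subsection{Sketching}
One way to summarize a stream is to attach a vector field $V_a$ on $\R^k$ to each letter and to follow $V_a$ for time $\lambda$ when $(\lambda,a)$ arrives. The summary then solves the controlled differential equation
\begin{equation}\label{eq:cde}
dY=\sum_{a\in A}V_a(Y)\,d\gamma^a,
\end{equation}
where $\gamma$ is the path of the stream. Theorem \ref{thm:main} says that there is no better way.
\begin{enumerate}
\item \textbf{(Optimal memory)} An algorithm with $s$ bits can be replaced by a random equation \eqref{eq:cde} of dimension at most $s/\log_2K$. Here $K$ bounds the size of the moments and $1/K$ is their accuracy.
\item \textbf{(Short streams)} The algorithm need only be correct on streams of polynomial length and precision. The equation is then correct on streams of any length.
\item \textbf{(Explicit form)} The fields are polynomial and triangular, with integer coefficients. They cannot in general be taken linear.
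\end{enumerate}

\subsection{Related work and contributions}
\begin{enumerate}
\item For $M=1$ order plays no role and \eqref{eq:cde} is a linear sketch. Li, Nguyen and Woodruff \cite{LNW} showed that turnstile algorithms reduce to linear sketches if they are correct on extremely long streams. Some assumption on length is necessary \cite{KP}. Jiang, Liu and Yu \cite{JLY} reached polynomial length, and we claim nothing new for $M=1$. These results concern updates that commute. We take from Hosseini, Lovett and Yaroslavtsev \cite{HLY} the device of feeding an algorithm random blocks followed by one compensating block.
\item Crouch \cite{Crouch} and Fliess \cite{Fliess} determined the minimal smooth systems that realize one given series exactly. Lemma \ref{lem:realize} is a quantitative form of their construction. We start instead from an arbitrary randomized automaton that gives approximate answers. Streaming algorithms for word and membership problems in groups are studied in \cite{LLTX}.
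\item Neural and random differential equations \cite{KMFL,CGGOT}, and their linear, parallelizable versions \cite{WYMSL}, are standard models for sequences. Their universality theorems say that some dimension suffices. Ours compares that dimension with the memory of every competing algorithm.
\item Li, Woodruff and Yasuda \cite{LWY} sketch the $\ell_1$ norm of a tensor of fixed order $M$ by a tensor product of matrices, in dimension $(\log n)^{O(M)}$. Such a sketch can be maintained for $\Phi$. We obtain the exact exponent, with a lower bound for all algorithms.
\end{enumerate}

The proof differentiates the algorithm. The entropy method of Kaimanovich and Vershik \cite{KV} shows that, after a random walk, the algorithm can tell apart only few translates of its input. Its smoothed answer is therefore nearly constant in all but a few directions. These directions are approximately closed under Lie brackets. Since the Lie algebra is free, they contain an exact subalgebra of the same codimension, and its coset space carries the equation \eqref{eq:cde}.

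\subsection{Applications}
Section \ref{sec:app} draws two consequences.
\begin{enumerate}
\item \textbf{(Merging)} An algorithm with $k$ words can be replaced by a summary of $O(k^M)$ words that is computed on separate pieces of the stream and then merged. The exponent is optimal. For order-invariant functions, Feldman et al.\ \cite{FMSSS} gave a simulation with quadratic overhead.
\item \textbf{(Ordered frequency moments)} It is asked in \cite{LO} how to extend other classic sketches, such as that of Alon, Matias and Szegedy \cite{AMS}, to ordered moments. For $0<p<2$ we show that the $\ell_p$ norm of the $M$-th moment costs $(\log n)^{M+o(1)}$ bits. By contrast, $O(\log n)$ bits suffice for $p=2$. They also suffice for $0<p<2$ if the $n^M$ coordinates are updated directly \cite{KNW}.
\end{enumerate}

\section{From subalgebras to sketches}

Until Section \ref{sec:moments}, all implied constants depend only on $M$.

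\subsection{Ordered moments}
Let $\F$ be the algebra of non-commutative polynomials in $A$, modulo words longer than $M$. It is graded by word length. Let $|\cdot|$ be the Euclidean norm for which the words are orthonormal. The letters generate a Lie algebra $\g=\g_1\oplus\dots\oplus\g_M$ of dimension $D\le2n^M$, and $\Phi(\sigma)$ lies in the group $G=\exp\g$. Lebesgue measure on $\g$ gives a bi-invariant measure $\vol$ on $G$. The automorphism $\dil_t$ multiplies the part of degree $j$ by $t^j$. For a word $w=w_1\cdots w_j$ we write $[w]=[w_1,[w_2,\dots,w_j]]$. See \cite{Reut} for background.

We have $|xy|=O(|x||y|)$, and $\exp$, $\log$ and inversion are fixed polynomials. Hence, on arguments of norm at most $\rho\ge2$, their values and Lipschitz constants are $\rho^{O(1)}$. Expanding the product shows the same for $e^{x_1}\cdots e^{x_N}$ when $\sum|x_i|\le\rho$. We use these bounds without comment. The three lemmas of this section are proved in Appendix \ref{app:alg}.

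\begin{lem}\label{lem:code}
Every $g\in G$ equals $\Phi(\sigma_g)$ for a stream $\sigma_g$ whose increments are continuous in $g$ and bounded by $(n|g|)^{O(1)}$. Its sequence of letters has length $n^{O(1)}$ and does not depend on $g$.
\end{lem}

\subsection{Problems and algorithms}
A \emph{problem} $R$ assigns to each $g\in G$ a set $R(g)$ of acceptable answers in a countable set $\mathcal O$. Its relaxation is
\[
R^\varepsilon(g)=\bigcup_{g'\in G,\ |g'-g|\le\varepsilon}R(g').
\]
Let $\St_m$ be the set of streams with at most $m$ events and increments in $\frac1m\Z\cap[-m,m]$.

An \emph{$s$-bit algorithm} has a state in $\{0,1\}^s$ and a random seed $\omega$, for which it is not charged. The new state is an arbitrary function of the seed, the position in the stream, the old state and the event. The answer is a function of the seed, the length and the final state. The algorithm \emph{solves $R$ on $\St_m$ with error $\delta$} if, for each $\sigma\in\St_m$, its answer lies in $R(\Phi(\sigma))$ with probability at least $1-\delta$.

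\subsection{Differential sketches}
\begin{defn}
Give the coordinates $y_1,\dots,y_k$ of $\R^k$ degrees $d_i\in\{1,\dots,M\}$, and grade polynomials accordingly. A \emph{differential sketch} of dimension $k$ is a family of vector fields $V_a=\sum_iV_a^i(y)\partial_{y_i}$, $a\in A$, where $V_a^i$ is a homogeneous polynomial of degree $d_i-1$. Its value $Y(\sigma)$ is the endpoint of \eqref{eq:cde} started at $0$.
\end{defn}

Each $V_a$ lowers the degree of a polynomial by one. So if $y\cdot\sigma$ is the endpoint started at $y$, Taylor's formula gives
\begin{equation}\label{eq:chen}
(y\cdot\sigma)_i=\sum_{j=0}^M\ \sum_{w\in A^j}\Phi_w(\sigma)\,(V_{w_1}\cdots V_{w_j}y_i)(y).
\end{equation}
Thus $Y(\sigma)$ is linear in $g=\Phi(\sigma)$, and we also write $Y(g)$. Only words of length $d_i$ contribute to $Y_i$.

\begin{example}
The sketch of \cite{LO} hashes letters by a map $H$ and stores the moments of the hashed stream. For one hash it has $V_a=\sum_wy_w\partial_{y_{wH(a)}}$, where $w$ runs over hashed words shorter than $M$ and $y_\emptyset=1$.
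\end{example}

\begin{example}
Let $V_a=\sum_{j=1}^M\varsigma_j(a)y_{j-1}\partial_{y_j}$, where $y_0=1$ and the $\varsigma_j$ are independent families of $4$-wise independent signs. Then $Y_M^2$ is an unbiased estimator of $\sum_{w\in A^M}\Phi_w^2$, with relative variance at most $3^M$ \cite{BCLMO}.
\end{example}

\begin{example}\label{ex:nonlin}
Take letters $a_1,\dots,a_k$ and a letter $c_I$ for each $M$-element subset $I$ of $\{1,\dots,k\}$. Take coordinates $y_1,\dots,y_k$ of degree $1$ and $z_1,\dots,z_k$ of degree $M$. Put
\[
V_{a_i}=\partial_{y_i},\qquad V_{c_I}=\Big(\prod_{i\in I,\ i\ne\max I}y_i\Big)\partial_{z_{\max I}}.
\]
\end{example}

\subsection{Subalgebras}
A graded subalgebra $\h=\bigoplus\h_j$ of $\g$ describes what a sketch may forget.

\begin{lem}\label{lem:realize}
Let $q_1,\dots,q_k$ be a homogeneous orthonormal basis of the orthogonal complement of $\h$ in $\g$, and let $\psi(y)=e^{y_1q_1}\cdots e^{y_kq_k}$. There is a differential sketch $Y$ of dimension $k$, with coefficients bounded by $n^{O(1)}$, such that $g\in\exp(\h)\,\psi(Y(g))$ for all $g\in G$.
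\end{lem}

Call a linear combination \emph{controlled} if the absolute values of its coefficients sum to at most $n^{O(1)}$. The next bound is uniform in $\h$. It is a quantitative relative of the Shirshov--Witt theorem that subalgebras of free Lie algebras are free.

\begin{lem}\label{lem:bracket}
Every unit vector in $\sum_{0<i<j}[\h_i,\h_{j-i}]$ is a controlled combination of brackets $[z,z']$, where $z,z'$ are homogeneous unit vectors of $\h$ of degree less than $j$.
\end{lem}

\section{From algorithms to differential equations}\label{sec:main}

We can now state the main result.

\begin{thm}\label{thm:main}
For every $M$ there is a constant $C$ such that the following holds for all integers $K\ge n$ and $m\ge K^C$.
\begin{enumerate}
\item Suppose that an $s$-bit algorithm solves a problem $R$ on $\St_m$ with error $\delta$. Then there are a random differential sketch $Y$ of dimension
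\[
k\le\min\{D,\ s/\log_2K\},
\]
with integer coefficients bounded by $K^C$, and a decoder $\operatorname{dec}$, drawn jointly with $Y$, such that
\[
\PP\big(\operatorname{dec}(Y(\sigma))\in R^{1/K}(\Phi(\sigma))\big)\ge1-\delta-1/K
\]
for every stream $\sigma$ with $|\Phi(\sigma)|\le K$.
\item A differential sketch of dimension $k\le m$, with integer coefficients bounded by $m$, can be evaluated exactly on $\St_m$ by an $O(k\log m)$-bit algorithm.
\end{enumerate}
\end{thm}

Note the following.
\begin{itemize}
\item For $m=K^{O(1)}$ the sketch in (1) runs in $O(s)$ bits.
\item Some relaxation of $R$ is necessary. One bit computes the parity of $m\Phi_a(\sigma)$, whereas the theorem then gives dimension $0$.
\item As in \cite{LNW}, the reduction concerns memory. The fields and the decoder belong to the seed, and we make no claim on running time.
\end{itemize}

\begin{rem}
Part (1) needs signed increments, since an approximate counter for positive increments uses only $O(\log\log m)$ bits. Its lower bounds still apply to suitable functions of cash register streams. Split each letter into a positive and a negative copy. The moments of the signed stream are then a fixed linear image of the moments of the split stream.
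\end{rem}

We prove the theorem in four steps. Fix the algorithm and a parameter $0<\varepsilon\le1/(2K)$, to be chosen last. Exponents in $K^{O(1)}$ never depend on $\varepsilon$.

\subsection{Hiding the input in a random walk}
Let $B=\{e^x:x\in\g,\ |x|\le1\}$. We regard laws on $\mathcal O$ as vectors in $\ell_1(\mathcal O)$.

\begin{prop}\label{prop:walk}
There is $C_1=C_1(M)$ such that for $m\ge\varepsilon^{-C_1}$ there is a random Borel map $F_0$ from $G$ to laws on $\mathcal O$ with these properties.
\begin{enumerate}
\item If $|g|\le2K$, then $\E\big[F_0(g)(R^\varepsilon(g))\big]\ge1-\delta$.
\item If $s\le D\log_2K$, then with probability at least $1-1/(4K)$ every list of $48K2^s$ elements of $B$ has two entries $u,v$ with
\[
\sup_{g\in G}\|F_0(ug)-F_0(vg)\|_1\le\varepsilon.
\]
\end{enumerate}
\end{prop}

\begin{proof}
We choose $N\ge2$ and then $\Lambda\ge1$ below, both at most $\varepsilon^{-O(1)}$. Let $X_1,\dots,X_N$ be uniform on $B_\Lambda=\dil_\Lambda B$, independent of each other and of $\omega$. Put $Z_j=X_j\cdots X_N$. Given $g$, feed the algorithm the blocks
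\[
\sigma_{X_1},\ \dots,\ \sigma_{X_N},\ \sigma_{Z_1^{-1}g},
\]
with each increment rounded to a nearest point of $\frac1m\Z\cap[-m,m]$. Before rounding, the stream has moments $g$ and $\varepsilon^{-O(1)}$ events. If $|g|\le2K$, its increments are at most $\varepsilon^{-O(1)}$. So for large $C_1$ the rounded stream lies in $\St_m$, and for $|g|\le2K$ its moments are within $\varepsilon$ of $g$.

Let $S_j$ be the state after block $j$ and let $\T=(\omega,S_1,\dots,S_N)$. The answer is a Borel function $\out(\T,Z_1^{-1}g)$. The state $S_j$ is a function of $\omega$, $S_{j-1}$ and $X_j$. Hence, given $\T$, the $X_j$ are independent and uniform on sets $\Omega_j\subset B_\Lambda$. The ratio $\alpha_j=\vol\Omega_j/\vol B_\Lambda$ is the probability of the observed value of $S_j$, given $\omega$ and the earlier states. There are at most $2^s$ values, so
\begin{equation}\label{eq:dense}
\E\log(1/\alpha_j)\le s\log2,\qquad\PP\big(\alpha_j<2^{-s}/(8K)\big)\le1/(8K).
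\end{equation}
Let $\nu_j$ be the law of $Z_j$ given $\T$. Draw $i$ uniformly from $\{1,\dots,N-1\}$, independently of everything else, and put $\xi=X_1\cdots X_{i-1}$. Define
\[
F_0(g)=\text{the law of }\out(\T,Z^{-1}\xi^{-1}g),\quad Z\sim\nu_i.
\]
This is the law of the answer given $(\T,i,\xi)$, which proves (1).

For (2), write $\Ent$ for differential entropy with respect to $\vol$, and $x\nu$ for the left translate of a law $\nu$. By conditional independence and invariance of $\vol$,
\[
\E\,\mathrm{KL}(X_j\nu_{j+1}\,\|\,\nu_j)=I(X_j;Z_j\mid\T)=\Ent(Z_j\mid\T)-\Ent(Z_{j+1}\mid\T).
\]
We have $\Ent(Z_1\mid\T)\le\log\vol(B_\Lambda^N)$, and \eqref{eq:dense} gives $\Ent(Z_N\mid\T)\ge\log\vol B_\Lambda-s\log2$. The set $\log B^N$ lies in a ball of radius $N^{O(1)}$. Summing over $j$ gives
\[
\E\,\mathrm{KL}(X_i\nu_{i+1}\,\|\,\nu_i)=O\big((s+D\log N)/N\big).
\]
Since $s,D\le K^{O(1)}$, some $N\le\varepsilon^{-O(1)}$ makes this at most $\varepsilon^2/(128K)$. Put
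\[
\Omega'=\{x\in\Omega_i:\|x\nu_{i+1}-\nu_i\|_1\le\varepsilon/2\}.
\]
Pinsker's inequality gives $\PP(X_i\notin\Omega')\le1/(16K)$. So $\Omega'$ fills at least half of $\Omega_i$ with probability at least $1-1/(8K)$. Together with \eqref{eq:dense}, with probability at least $1-1/(4K)$,
\begin{equation}\label{eq:good}
\vol\Omega'\ge\frac{2^{-s}}{16K}\vol B_\Lambda.
\end{equation}

For $u\in B$ put $\hat u=\xi^{-1}u^{-1}\xi$. Since $\dil_{1/\Lambda}\xi\in B^N$, the logarithm of $\dil_{1/\Lambda}\hat u$ has norm at most $N^{O(1)}/\Lambda$. Choose $\Lambda=DN^{O(1)}$ so large that
\[
\hat uB_\Lambda\subset\dil_\Lambda\{e^x:|x|\le1+1/D\}\qquad\text{for all }u\in B.
\]
The set on the right has volume less than $3\vol B_\Lambda$. By \eqref{eq:good}, among $48K2^s$ translates $\hat u\Omega'$ two must meet, say $\hat ux=\hat vx'$ with $x,x'\in\Omega'$. Both $\hat u\nu_i$ and $\hat v\nu_i$ are then within $\varepsilon/2$ of $\hat ux\nu_{i+1}$. Finally $Z^{-1}\xi^{-1}ug=(\hat uZ)^{-1}\xi^{-1}g$. So $F_0(ug)$ and $F_0(vg)$ are the images of $\hat u\nu_i$ and $\hat v\nu_i$ under the same map.
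\end{proof}

\subsection{Differentiating the algorithm}
Let $\zeta\in\g$ have independent orthonormal coordinates, each with a fixed smooth bump density rescaled to $[-\rho,\rho]$. Take $\rho=K^{-O(1)}$ so small that $|\zeta|\le1$, and $|ge^\zeta-g|\le1/(2K)$ whenever $|g|\le K$. Put $F(g)=\E_\zeta F_0(ge^\zeta)$. Then
\begin{equation}\label{eq:correct}
\E\big[F(g)(R^{1/K}(g))\big]\ge1-\delta\qquad(|g|\le K).
\end{equation}
Property (2) of Proposition \ref{prop:walk} passes from $F_0$ to $F$.

For $x\in\g$ and $H:G\to\ell_1(\mathcal O)$ define
\[
\partial_xH(g)=\tfrac{d}{dt}\big|_{t=0}H(e^{tx}g),\qquad\|H\|_*=\sup_g|g|^{-3(M+1)}\|H(g)\|_1.
\]
Note that $|g|\ge1$ on $G$, and that $\|H(e^x\,\cdot)\|_*=O(\|H\|_*)$ for $|x|\le1$.

If $\varphi$ is the density of $e^\zeta$ and $x'=g^{-1}xg$, then
\[
F(e^{tx}g)=\int F_0(gh)\,\varphi(e^{-tx'}h)\,dh.
\]
The same holds with several factors. Thus derivatives fall on $\varphi$. In exponential coordinates each acts by a vector field that is a fixed Lie polynomial in $x'$ and $\zeta$, linear in $x'$. The partial derivatives of $\varphi$ up to order three have $L^1$ norm $O(\rho^{-3})$, and $|x'|=O(|g|^{M+1}|x|)$. Therefore $F$ is smooth and
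\begin{equation}\label{eq:smooth}
\|\partial_{x_1}\cdots\partial_{x_l}F\|_*\le K^{O(1)}|x_1|\cdots|x_l|\qquad(l\le3).
\end{equation}
The seminorm
\[
\NN(x)=\|\partial_xF\|_*
\]
measures how well the algorithm sees the direction $x$.

\begin{lem}\label{lem:semi}
\leavevmode
\begin{enumerate}
\item For $|x|,|y|\le1$ and $0<r\le1$,
\[
\NN([x,y])\le K^{O(1)}\big(r+(\NN(x)+\NN(y))/r\big).
\]
\item On the event of Proposition \ref{prop:walk}(2), every list of $48K2^s$ points in the unit ball of $\g$ has two entries with $\NN(x-y)\le\varepsilon_1$, where $\varepsilon_1=K^{O(1)}\sqrt\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
For $H=F$ or $H=\partial_yF$, Taylor's formula and \eqref{eq:smooth} give
\[
\|H(e^{rx}\,\cdot)-H-r\partial_xH\|_*\le K^{O(1)}r^2.
\]
The choice $H=\partial_yF$ yields $\|\partial_x\partial_yF\|_*\le O(\NN(y)/r)+K^{O(1)}r$. This proves (1), since $\partial_{[x,y]}=\partial_y\partial_x-\partial_x\partial_y$. For (2), apply the proposition to the elements $e^{rx}$ and take $H=F$. Two entries satisfy $r\NN(x-y)\le\varepsilon+K^{O(1)}r^2$. Set $r=\sqrt\varepsilon$.
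\end{proof}

\subsection{A subalgebra of forgotten directions}
\begin{prop}\label{prop:sub}
On the event of Proposition \ref{prop:walk}(2) there is a graded subalgebra $\h$ of codimension at most $s/\log_2K$ such that
\[
\NN(x)\le K^{O(1)}\varepsilon^{2^{-M}}|x|\qquad(x\in\h).
\]
\end{prop}

\begin{proof}
By John's theorem, applied modulo the kernel of $\NN$, there is a positive semidefinite operator $P$ on $\g_j$ with $|Px|\le\NN(x)\le\sqrt D|Px|$. Put $\Theta=48K^{M+1}$. Let $E_j$ be the span of the eigenvectors of $P$ with eigenvalue at most $\Theta\varepsilon_1$. Then
\begin{equation}\label{eq:E}
\NN(x)\le K^{O(1)}\sqrt\varepsilon\,|x|\qquad(x\in E_j).
\end{equation}
Let $k_j$ be the codimension of $E_j$ in $\g_j$. The unit ball of its orthogonal complement contains $\Theta^{k_j}$ points at mutual distance at least $1/\Theta$. Any two of them have $\NN(x-y)>\varepsilon_1$. Lemma \ref{lem:semi}(2) gives $\Theta^{k_j}<48K2^s$. If $k_j\ge1$ this implies $K^{Mk_j}<2^s$. In all cases $k_j\le s/(M\log_2K)$.

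Define recursively
\[
\bb_j=\sum_{0<i<j}[\h_i,\h_{j-i}],\qquad\h_j=\bb_j\oplus(E_j\cap\bb_j^\perp).
\]
Then $\h=\bigoplus\h_j$ is a subalgebra. Also $\dim(E_j\cap\bb_j^\perp)\ge\dim E_j-\dim\bb_j$, so $\h_j$ has codimension at most $k_j$.

We show by induction that $\NN(x)\le K^{O(1)}\varepsilon^{2^{-j}}|x|$ on $\h_j$. On $E_j\cap\bb_j^\perp$ this follows from \eqref{eq:E}. On $\bb_j$ it follows from Lemma \ref{lem:bracket}, the inductive hypothesis, and Lemma \ref{lem:semi}(1) with $r=\varepsilon^{2^{-j}}$. The two summands are orthogonal, so the bound holds on their sum.
\end{proof}

\subsection{The sketch and its decoder}
\begin{proof}[Proof of Theorem \ref{thm:main}]
If $s>D\log_2K$, take $\h=0$. Otherwise take $\h$ from Proposition \ref{prop:sub}; on the exceptional event use the sketch of dimension $0$ and any answer.

Let $Y$ and $\psi$ be given by Lemma \ref{lem:realize}. Round the coefficients of the fields to $\frac1Q\Z$, for an integer $Q$, and call the resulting sketch $\tilde Y$. For $|g|\le K$, formula \eqref{eq:chen} gives $|Y(g)|\le K^{O(1)}$ and $|\tilde Y(g)-Y(g)|\le K^{O(1)}/Q$. Put $g_0=\psi(Y(g))$. Then $|g_0|\le K^{O(1)}$ and
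\[
g=e^xg_0,\qquad\psi(\tilde Y(g))=e^{\tilde x}g_0,
\]
where $x\in\h$, $|x|\le K^{O(1)}$ and $|\tilde x|\le K^{O(1)}/Q$. Integrate $\partial_xF$ along $e^{tx}g_0$ and $\partial_{\tilde x}F$ along $e^{t\tilde x}g_0$. This gives
\[
\|F(g)-F(\psi(\tilde Y(g)))\|_1\le K^{O(1)}\big(\NN(x)+\NN(\tilde x)\big)\le K^{O(1)}\big(\varepsilon^{2^{-M}}+1/Q\big).
\]
Choose $1/\varepsilon$ and $Q$ to be fixed powers of $K$ for which this is at most $1/(2K)$. The bound $1/K$ survives if the $q_i$ in $\psi$ are moved to nearby rational points of $\g$. So there are only countably many candidates for $(\tilde Y,\psi)$, and the choice can be made measurably.

On input $y$ the decoder draws an answer from $F(\psi(y))$. By \eqref{eq:correct} it succeeds with probability at least $1-\delta-1/(4K)-1/(2K)$. Finally, multiplying all fields by $Q$ makes the coefficients integers of size $K^{O(1)}$, and only multiplies $\tilde Y_i$ by $Q^{d_i}$. This proves (1).

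For (2), a stream in $\St_m$ has $M!\,m^M\Phi_w\in\Z$ and $\sum_w|\Phi_w|\le m^{O(1)}$. The polynomials $V_{w_1}\cdots V_{w_j}y_i$ have integer coefficients of size $m^{O(1)}$. So every coefficient of the polynomial \eqref{eq:chen}, and in particular $Y_i(\sigma)$, is stored exactly in $O(\log m)$ bits.
\end{proof}

\section{Applications: merging and ordered frequency moments}\label{sec:app}

\subsection{Merging}
A random summary of streams is \emph{mergeable} if, given the seed, the summary of a concatenation $\sigma\tau\in\St_m$ is a function of the summaries of $\sigma$ and $\tau$. Such a summary can be computed in parallel.

\begin{thm}\label{thm:merge}
\leavevmode
\begin{enumerate}
\item In Theorem \ref{thm:main}(1), the same guarantee for streams in $\St_m$ is achieved by a mergeable summary of $O((s/\log K)^M\log m)$ bits.
\item Let $k\ge M\ge2$, $n=k+\binom kM$ and $m\ge K\ge n^{C'}$, where $C'=C'(M)$ is large. There is a problem $R$ that an $O(k\log m)$-bit algorithm solves on $\St_m$ without error, with the following property. Every mergeable summary that solves $R^{1/K}$ with probability $2/3$, for $\sigma\in\St_m$ with $|\Phi(\sigma)|\le K$, has $\Omega(k^M\log K)$ bits.
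\end{enumerate}
\end{thm}

\begin{proof}
(1) Store the map $y\mapsto y\cdot\sigma$ of the sketch, and merge by composition. By \eqref{eq:chen} its $i$-th component is $y_i$ plus a polynomial of degree less than $M$. In dimension $k$ there are at most $k(k+1)^{M-1}$ coefficients, of $O(\log m)$ bits each.

(2) In Example \ref{ex:nonlin}, ask for $f=\sum_jy_jz_j$ to within $1/4$. Theorem \ref{thm:main}(2) gives the algorithm. Let $\sigma_I$ consist of the events $(1,a_i)$, $i\in I$. Let $\tau$ consist of one event $(\lambda_J,c_J)$ for every $M$-element set $J$, where the $\lambda_J$ are independent and uniform on $\{1,\dots,\lfloor K^c\rfloor\}$. On $\sigma_I\tau$ we have $f=\lambda_I$.

The function $f$ is quadratic in $\Phi$, with bounded coefficients, and $|\Phi(\sigma_I\tau)|\le(nK^c)^{O(1)}$. For small $c=c(M)$ and large $C'$ this norm is at most $K$, and a perturbation of size $1/K$ changes $f$ by less than $1/4$. So the summary of $\tau$ and the seed determine each $\lambda_I$ with probability $2/3$. By Fano's inequality and independence, the summary has at least $\binom kM(\frac23\log_2\lfloor K^c\rfloor-1)$ bits.
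\end{proof}

\begin{rem}
If the fields of a differential sketch of dimension $k'$ are affine, so are its maps $y\mapsto y\cdot\sigma$, and they have $O(k'^2)$ coefficients. For $m=K^{O(1)}$ and integer coefficients bounded by $m$, part (2) forces $k'=\Omega(k^{M/2})$. Thus for $M\ge3$, Theorem \ref{thm:main} is false for linear equations.
\end{rem}

\subsection{Ordered frequency moments}\label{sec:moments}
Put $\|g\|_{p,(M)}=(\sum_{w\in A^M}|g_w|^p)^{1/p}$. From now on $L=\log n$, the symbol $o(1)$ refers to $n\to\infty$, and constants may depend on all fixed parameters.

\begin{thm}\label{thm:moments}
Fix $M\ge2$, $0<p<2$, $\kappa>1$ and an integer $c\ge C\lceil M/p\rceil$. The least memory of an algorithm that estimates $\|\Phi(\sigma)\|_{p,(M)}$ within a factor $\kappa$ on $\St_{n^c}$, with error $1/3$, is $(\log n)^{M+o(1)}$ bits.
\end{thm}

The algorithm is in Appendix \ref{app:upper}. Here we prove the lower bound. Fix $0<\eta<1$ and suppose that $L^{M-\eta}$ bits suffice for infinitely many $n$.

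\emph{Reduction to a linear map.} Theorem \ref{thm:main} with $K=n^{\lceil M/p\rceil}$ gives a random differential sketch of dimension $k\le L^{M-1-\eta}$. A perturbation of Euclidean norm $1/K$ has $\|\cdot\|_{p,(M)}\le1$. For large $n$, the fields $V_a$ span a space of dimension $r\le k(k+1)^{M-1}\le L^{M^2}$.

Take disjoint sets $A_1,\dots,A_M\subset A$ of size $\lfloor n/M\rfloor$ and let $W=A_1\times\dots\times A_M$. For $T\in\R^W$ put $g_T=1+\sum_wT_w[w]\in G$. The brackets $[w]$ have disjoint supports, so $\|g_T\|^p_{p,(M)}=2^{M-1}\|T\|_p^p$. By \eqref{eq:chen},
\[
Y(g_T)=\sum_{w\in W}T_wv_w,
\]
where $v_w\in\R^k$ is a multilinear function of $(V_{w_1},\dots,V_{w_M})$. We construct random tensors $T_0,T_1$ whose norms differ, but whose sketches are $o(1)$ apart in total variation, uniformly over all such sketches.

\emph{The two inputs.} Put $\Gamma=\lceil L^{M^2+M+1}\rceil$ and let $N=\Gamma^{2J}$ be the largest even power of $\Gamma$ not exceeding $n^{1/4}$. A \emph{shape} is a tuple $(t_1,\dots,t_M)$ with entries in $\{\Gamma^2,\Gamma^4,\dots\}$ and product $N$. The number of shapes is
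\[
P=\binom{J-1}{M-1}=L^{M-1-o(1)}.
\]
Draw a uniform shape and, for each $j$, a list of $t_j$ independent uniform letters from $A_j$. The product of the lists is a family $\mathcal B$ of $N$ words, counted with multiplicity, which we call the \emph{box}.

Put $Q=L^{\eta/2}$, $N_0=\lceil N/Q\rceil$ and $\alpha=Q^{1/(2p)}$, so that $kQ=o(P)$. Fix an integer $q>2pM/\eta$, so that $L^M=o(\alpha^{2q})$.

We need variables $\zeta_0,\zeta_1$ in $[-1,1]$ with equal moments of all orders below $2q$ and with
\begin{equation}\label{eq:gap}
\E|\zeta_1|^p>\kappa^{2p}\,\E|\zeta_0|^p.
\end{equation}
For small $\theta>0$ put $\beta=\theta^{1+p/2}$. With probability $1-\beta$ let $\zeta_0=0$ and $\zeta_1=\pm\theta$, with a uniform sign. Otherwise let $\zeta_1$ be uniform on $[-1,1]$ and let $\zeta_0$ have density $\frac12+\chi$. Here $\chi$ is the polynomial of degree below $2q$ with $\int_{-1}^1\chi=0$ and $\int_{-1}^1t^j\chi=\frac{1-\beta}\beta\E(\pm\theta)^j$ for $1\le j<2q$. These numbers are $O(\theta^{1-p/2})$, so the density is positive for small $\theta$. Moreover $\E|\zeta_0|^p\le\beta$, and $\beta/\theta^p\to0$ as $\theta\to0$. So a small fixed $\theta$ gives \eqref{eq:gap}.

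For $b=0,1$ let
\[
T_b=\alpha\sum_{l=1}^{N_0}\xi_le_{u_l}+\sum_{w\in\mathcal B}\zeta_{b,w}e_w.
\]
The $u_l$ are uniform in $W$, the $\xi_l$ are standard Gaussians, the $\zeta_{b,w}$ are copies of $\zeta_b$, and all are independent. With probability $1-o(1)$ neither sum repeats a word. The $p$-th power of the norm of the first sum is then $O(N/\sqrt Q)$ in probability. Hence $\|T_b\|_p^p/N\to\E|\zeta_b|^p$ in probability, and $|g_{T_b}|\le K$ with probability $1-o(1)$. By \eqref{eq:gap}, a threshold on the decoder's answer identifies $b$ with probability at least $2/3-o(1)$.

\emph{The box misses all heavy words.} Fix the sketch. For $\varepsilon>0$ put
\[
\Sigma=\varepsilon I+\sum_lv_{u_l}v_{u_l}^\top,\qquad h(w)=v_w^\top\Sigma^{-1}v_w.
\]
For an independent uniform word $w$ we use the exchangeability argument of \cite{CLMMPS}. The quantity $h(w)/(1+h(w))=v_w^\top(\Sigma+v_wv_w^\top)^{-1}v_w$ is one of $N_0+1$ exchangeable terms whose sum is at most $k$. Hence
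\begin{equation}\label{eq:lev}
\E\min\{1,h(w)\}\le2k/N_0\le2kQ/N.
\end{equation}
This bound allows $N$ independent words to contain many with $h>1$. The box behaves differently, because a heavy word can serve only one shape.

\begin{lem}\label{lem:box}
With probability $1-o(1)$, uniformly in $\varepsilon$ and in the sketch, $\max_{\mathcal B}h\le1$ and $\sum_{\mathcal B}h\le L^M$.
\end{lem}

\begin{proof}
Call position $i$ of a list of letters $(a_1,\dots,a_t)$ \emph{prominent} if some linear functional $\phi$ satisfies
\[
\phi(V_{a_i})^2\ge L^{-M}\sum_l\phi(V_{a_l})^2>0.
\]
The vectors $(\phi(V_{a_l}))_l$ form a subspace of dimension at most $r$. The orthogonal projection onto it has diagonal entry at least $L^{-M}$ at each prominent position. So there are at most $r'=rL^M\le\Gamma/L$ such positions. A prominent position stays prominent in every sublist that contains it.

For $a\in A_j$, let $\rho_t(a)$ be the probability that $a$ is prominent in a list made of $a$ and $t$ independent uniform letters of $A_j$. The two properties above give
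\[
\rho_{t+t'}(a)\le\rho_t(a)\rho_{t'}(a),\qquad\E_a\rho_t(a)\le r'/t.
\]
For $t\in\{\Gamma^2,\Gamma^4,\dots\}$ say that $a$ has \emph{scale} $t$ if $\rho_{t/\Gamma}(a)>\frac12\ge\rho_{t\Gamma}(a)$. Since $\rho_t$ is non-increasing, a letter has at most one scale. In a random list of length $t$, the expected number of prominent positions whose letter does not have scale $t$ is at most
\[
t\,\PP_a\big(\rho_{t\Gamma}>\tfrac12\big)+t\,\E_a\big[\rho_{t-1}\mathbf 1_{\rho_{t/\Gamma}\le1/2}\big]\le\frac{2r'}\Gamma+\frac{r'\Gamma}{2^{\Gamma-2}}=o(1).
\]
Here we used $\rho_{t-1}\le\rho_{t/\Gamma}^{\Gamma-1}$.

So with probability $1-o(1)$ every prominent letter of the $j$-th list has scale $t_j$, for all $j$. By \eqref{eq:lev}, also $\sum_{\mathcal B}\min\{1,h\}\le L^M$ with probability $1-o(1)$. Assume both events, and suppose that the maximum of $h$ on $\mathcal B$ is $h(w^*)>1$. Then $\sum_{\mathcal B}h\le L^Mh(w^*)$.

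Let the $j$-th letter of $w^*$ run through the $j$-th list and keep the other letters fixed. By multilinearity, $h$ is a sum of squares of linear functionals of the field of the running letter. The term $h(w^*)$ is at least an $L^{-M}$ fraction of the total along this line, so the same holds for one of the squares. Thus $w_j^*$ is prominent and has scale $t_j$, for every $j$.

A word has at most one tuple of scales. A union bound over the box, averaged over shapes, gives
\begin{align*}
\PP\big(\max\nolimits_{\mathcal B}h>1\big)&\le o(1)+\frac NP\sum_{\text{shapes }t}\PP\big(h(w)>1,\ w\text{ has scales }t\big)\\
&\le o(1)+\frac NP\,\PP(h(w)>1)\le o(1)+\frac{2kQ}P=o(1).\qedhere
\end{align*}
\end{proof}

\emph{Conclusion.} Add to $Y(g_{T_b})$ an independent Gaussian of covariance $\alpha^2\varepsilon I$. Condition on the box and on the $u_l$, and multiply by $\alpha^{-1}\Sigma^{-1/2}$. The result has the law of
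\[
\xi+\sum_{w\in\mathcal B}\zeta_{b,w}x_w,\qquad|x_w|^2=h(w)/\alpha^2,
\]
where $\xi$ is a standard Gaussian vector. The derivative of order $2q$ of its density in a direction $x$ has $L^1$ norm $O(|x|^{2q})$, in any dimension. Following Lindeberg, replace the $\zeta_{0,w}$ by the $\zeta_{1,w}$ one at a time. By Taylor's formula and the matching moments, each step costs $O(|x_w|^{2q})$ in total variation. On the event of Lemma \ref{lem:box} the total cost is $O(\alpha^{-2q}L^M)=o(1)$.

Total variation is lower semicontinuous under weak convergence, so we may let $\varepsilon\to0$. Thus $Y(g_{T_0})$ and $Y(g_{T_1})$ are $o(1)$ apart for every sketch, and no decoder identifies $b$ with probability $2/3-o(1)$. This contradiction proves the lower bound.\qed

\appendix

\section{Some free Lie algebra}\label{app:alg}

We use two classical facts \cite{Reut}.
\begin{itemize}
\item (Dynkin) The linear map $\vartheta$ with $\vartheta(w)=[w]$ satisfies $\vartheta(x)=jx$ on $\g_j$. Also $\vartheta(zu)=[z,\vartheta(u)]$ for $z\in\g$ and $u$ without constant term.
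\item (Poincar\'e--Birkhoff--Witt) For any ordered homogeneous basis of $\g$, the ordered monomials of degree at most $M$ form a basis of $\F$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Reversing a stream and negating its increments inverts $\Phi$, so we can form commutators of streams. Put $g_1=g$. Suppose that $g_j=1+x$ modulo degrees above $j$, with $x\in\g_j$. Then $x=\sum_w(x_w/j)[w]$. The iterated commutator of the events $(x_w/j,w_1),(1,w_2),\dots,(1,w_j)$ has moments $1+(x_w/j)[w]$ modulo degrees above $j$. Let $\tau_j$ be the concatenation of these commutators over $w\in A^j$, and put $g_{j+1}=\Phi(\tau_j)^{-1}g_j$. Then $g_{j+1}=1$ modulo degrees above $j$, and $|g_{j+1}|\le(n|g_j|)^{O(1)}$. Take $\sigma_g=\tau_1\cdots\tau_M$.
\end{proof}

Now order a homogeneous orthonormal basis of $\g$ so that a basis of $\h$ comes first and $q_1,\dots,q_k$ come last. Ordered monomials have norm $1$.

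\emph{Every unit vector of $\F$ is a controlled combination of ordered monomials.} Indeed, expanding each letter in the basis writes it as a controlled combination of products of at most $M$ basis vectors. Such a product is sorted by at most $M^2$ swaps $zz'=z'z+[z,z']$. Each swap adds a combination of products with one factor fewer, whose coefficients have absolute sum at most $2\sqrt D$. Induction on the number of factors proves the claim.

Since $\h$ is a subalgebra, sorting a product of elements of $\h$ introduces no $q_i$. This has two consequences. First, the right ideal $\h\F$ is spanned by the ordered monomials whose first factor lies in $\h$. Second, the projection $\pi$ that deletes all ordered monomials containing some $q_i$ satisfies $\pi(zu)=z\pi(u)$ for $z\in\h$.

\begin{proof}[Proof of Lemma \ref{lem:realize}]
Every $g$ has the form $h\psi(y)$ with $h\in\exp\h$. Indeed, suppose that this holds in degrees below $j$, and write the discrepancy in degree $j$ as $x+\sum c_iq_i$ with $x\in\h_j$. Replacing $h$ by $he^x$ and $y$ by $y+c$ removes it, because $\g_j$ is central modulo higher degrees. In particular $g\equiv\psi(y)$ modulo $\h\F$.

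Let $Y_i(u)$ be the coefficient of the monomial $q_i$ in $u\in\F$. This functional has norm $n^{O(1)}$ and vanishes on $\h\F$ and at $1$. Expanding $\psi(y)$ gives ordered monomials, so $Y_i(g)=y_i$. As $\h\F$ is a right ideal,
\[
\tfrac{d}{dt}\big|_{t=0}Y_i(ge^{ta})=Y_i(ga)=Y_i\big(\psi(Y(g))\,a\big).
\]
Thus $Y$ solves \eqref{eq:cde} with $V^i_a(y)=Y_i(\psi(y)a)$. With $d_i=\deg q_i$, this polynomial is homogeneous of degree $d_i-1$, and its coefficients are at most $n^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bracket}]
Write the unit vector as $x=\sum_ax_aa$, according to the last letter. Since $x$ is a sum of products of two elements of $\h$, each $x_a$ lies in $\h\F$, and $|x_a|\le1$. Expand the $x_a$ in ordered monomials. This writes $x$ as a controlled combination of products $zu$, where $z$ is a basis vector of $\h$ and $u$ is a homogeneous unit vector of positive degree.

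Apply $\pi$, which fixes $x$, and expand each $\pi(u)$. Now $x$ is a controlled combination of products $z_1\cdots z_l$ of degree $j$, with $l\ge2$ and all factors in the basis of $\h$. Finally apply $\vartheta$. It sends $x$ to $jx$ and $z_1\cdots z_l$ to $\deg(z_l)\,[z_1,[z_2,\dots,z_l]]$. The inner bracket lies in $\h$, has degree less than $j$, and has norm at most $2^M$.
\end{proof}

\section{An algorithm for ordered frequency moments}\label{app:upper}

We prove the upper bound of Theorem \ref{thm:moments}, with the seed counted in the memory. As in \cite{LWY} we compress one position of the word at a time. Each step is a form of precision sampling \cite{AKO}, tuned to lose only one logarithm. Fix $\eta>0$ and write $\|\cdot\|=\|\cdot\|_p$.

\begin{lem}\label{lem:mode}
There is a random matrix $S$ with $b=O(L^{1+\eta})$ rows and $n$ columns, generated from $O(L)$ bits, with entries in $\frac1n\Z$ of size $n^{O(1)}$, that has the following property. If $x_a\in\ell_p$ and $\sum_a\|x_a\|^p=1$, then $Z=\max_l\|\sum_aS_{la}x_a\|^p$ satisfies
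\[
t^{-1}-t^{-2}-o(1)\le\PP(Z>t)\le t^{-1}+o(1)
\]
for each fixed $t>1$, uniformly in the $x_a$.
\end{lem}

\begin{proof}
Let $b\asymp L^{1+\eta}$ and $U\asymp n^2$ be powers of two, and fix an integer $q>1+1/\eta$. Take uniform signs $\varsigma_a$, rows $H_a\in\{1,\dots,b\}$ and numbers $u_a\in\{1,\dots,U\}$. The three families are independent, and each is $2q$-wise independent. Put
\[
\xi_a=\lfloor n(U/u_a)^{1/p}\rfloor/n,\qquad S_{la}=\varsigma_a\xi_a\mathbf 1_{H_a=l},\qquad v_a=\xi_a^p\|x_a\|^p.
\]
Then $\PP(v_a>t)\le\|x_a\|^p/t$ for all $t>0$, and $\sum_a\PP(v_a>t)\ge1/t-o(1)$ for $t\ge1$. By Bonferroni's inequalities, $\max_av_a$ satisfies the stated bounds.

Call $a$ large if $v_a>\theta=b^{-1/4}$, and small otherwise. Two large letters share a row with probability at most $1/(b\theta^2)=o(1)$. Let $e_l$ be the contribution of the small letters to row $l$, and let $s_l$ be the sum of their $v_a$. Minkowski's inequality over the coordinates $w$, Khintchine's inequality for the moment $2q$, and $p\le2$ give
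\[
\big(\E_\varsigma\|e_l\|^{pq}\big)^{1/q}\le O(1)\sum_w\Big(\sum_{a\text{ small},\,H_a=l}\xi_a^2x_{a,w}^2\Big)^{p/2}\le O(s_l).
\]
We have $\sum_a\E v_a=O(L)$, and $\sum_a\E[v_a^j\mathbf 1_{v_a\le\theta}]\le2\theta$ for $j\ge2$. Expanding $s_l^q$ and grouping equal indices gives $\E s_l^q=O((L/b)^q+\theta/b)$. Hence $\E\sum_l\|e_l\|^{pq}=O(b(L/b)^q+\theta)=o(1)$.

So with probability $1-o(1)$ every row consists of at most one large term and an error of norm $o(1)$. Since $\|\cdot\|^{\min(1,p)}$ is subadditive, the bounds pass from $\max_av_a$ to $Z$.
\end{proof}

Fix $0<\varepsilon<1/4$ and stack $O(\log L)$ independent copies of $S$. For large $n$, the lemma shows that $\PP(Z>t)$ is below $\varepsilon$ at $t=(1+2\varepsilon)/\varepsilon$ and above $\varepsilon$ at $t=(1-2\varepsilon)/\varepsilon$, in both cases by a constant margin. By Hoeffding's inequality and homogeneity, $\varepsilon$ times the empirical upper $\varepsilon$-quantile of $Z$ is $(1\pm2\varepsilon)\sum_a\|x_a\|^p$. The failure probability can be made any fixed negative power of $L$. The estimator is monotone and homogeneous in the row norms, so relative errors in them pass through it. Let $S_2,\dots,S_M$ be independent stacked matrices of this kind.

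For $S_1$ we use the result of \cite{KNW}. For fixed $p$ and $\varepsilon$, it gives a linear sketch with $O(1)$ rows that estimates $\|x\|_p$ within $1\pm\varepsilon$ with probability $2/3$, for each $x\in\Z^n$ with entries $n^{O(1)}$. Its seed and each of its counters take $O(L)$ bits. We stack $O(\log L)$ copies and take the median.

The algorithm stores $y_j=(S_1\otimes\dots\otimes S_j)(\Phi_w)_{w\in A^j}$ for $j\le M$, with $y_0=1$. On an event $(\lambda,a)$ it sets, for $j=M,\dots,1$ in turn,
\[
y_j\leftarrow\sum_{i=0}^j\frac{\lambda^{j-i}}{(j-i)!}\;y_i\otimes S_{i+1}a\otimes\dots\otimes S_ja.
\]
To decode a tensor $x=\sum_ax_aa$ of order $j\ge2$, note that its sketch consists of the sketches under $S_1\otimes\dots\otimes S_{j-1}$ of the rows $\sum_a(S_j)_{la}x_a$. These rows are independent of $S_1,\dots,S_{j-1}$. Estimate their norms recursively and apply the quantile estimator. The vectors that reach $S_1$ are, after a common rescaling, integer vectors with entries $n^{O(1)}$.

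There are $L^{O(1)}$ estimates in all. So with probability $1-o(1)$ all succeed, and the result is accurate within $1\pm O(\varepsilon)$. This is within the factor $\kappa$ for small $\varepsilon$. We store $O(L^{(M-1)(1+\eta)}(\log L)^M)$ numbers of $O(L)$ bits each. Since $\eta$ is arbitrary, the memory is $L^{M+o(1)}$.\qed

\end{document}
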